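# Performance guarantees for sub-game perfect strategies under model uncertainty, with sharp constants for the mean-variance criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the robust sub-game perfect value guarantees in finite-horizon, discrete-time Markovian control problems with criterion $\mathbb EF+G(\mathbb EH)$, where $G\in C^1(\mathbb R^n)$. Unless $G$ is affine, there are problems in which this value exceeds the performance of the sub-game perfect control under an admissible model. We try to restore the guarantee by giving the Jensen gap of $G$ a positive weight that depends only on $G$ and on suitable likelihood-ratio diameters of the uncertainty sets, assumed finite. This is possible if and only if $G$ is convex or concave and has a quasi-symmetric Bregman divergence. For the mean-variance criterion, reweighting means dividing the risk aversion by a constant. We find the best constant for every horizon and every sequence of positive finite $\chi^2$-diameters. For recursive confidence intervals of a Gaussian mean with quantile $q$, the best constant over all control problems with horizon $T$ is asymptotic to $4q^2\log T$.

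**Keywords:** adaptive robust control, sub-game perfect strategies, time inconsistency, mean-variance criterion, Bregman divergence, martingale inequalities.

**MSC2020:** 93E20, 93E35, 90C40, 91G10, 60G42.

## 1 Introduction

This paper examines the meaning of robustness in **time-inconsistent** Markovian control under **model uncertainty**. Bielecki, Chen and Cialenco [BCC21] treat such problems by joining the **adaptive robust** method of [BCC+19] to the **sub-game perfect** strategies of [BM14]. Their backward recursion returns a control, a strategy for nature, and a value $V_0$. We determine what $V_0$ promises to a controller who uses this control when the data come from another admissible model. The answer rests on a submartingale produced by nature's one-step optimality, on the geometry of Bregman divergences, and on a martingale inequality that survives a change of measure.

For expected rewards the answer is classical. With rectangular uncertainty, the robust Bellman value bounds the performance of the robust control from below under every admissible model [ES03, Iye05]. For criteria that are nonlinear in the law, the closest earlier work falls into three groups.

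1) In the *pre-commitment* formulation, as in [IP19], nature minimizes the initial criterion over all models at once. The value is a guarantee by definition, but the control is in general not sub-game perfect.

2) In the *robust sub-game perfect* formulation [Pun18, BCC21, HPW23], nature is tested only against local deviations. Han, Pun and Wong [HPW23, Section 2] point out that nature's own problem is time-inconsistent. These works characterize and compute equilibria. We know of no result that says for which criteria, or with what loss, their value bounds the performance under the other admissible models.

3) In *martingale theory*, norm equivalences under a change of measure are well developed [BL79, DMS+97]. The comparability of variance and predictable quadratic variation, without the constant found here, is familiar from quadratic hedging. The Bregman variation of semimartingales is studied in [BKP24]. Quasi-symmetric Bregman divergences occur in Monge–Ampère theory [FM04] and in convex analysis [Kin19].

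We write the criterion as $\mathbb E[F+G(H)]$ minus the Jensen gap $\mathbb EG(H)-G(\mathbb EH)$, and multiply the gap by a weight $w>0$. We call $w$ *safe* if the resulting criterion is at least $V_0$ under every admissible model. Let $L$ be the sum of the squared diameters of the uncertainty sets, measured by an $L^r$ norm of likelihood ratios, and assume that it is finite.

Our first main result classifies all $G\in C^1(\mathbb R^n)$. Suppose that the Bregman divergence of $G$ is quasi-symmetric and that $r$ is large enough. Then an inverse-polynomial weight in $L$ is safe for convex $G$, and an exponential one is safe for concave $G$. The constants do not depend on the horizon or the dimension. For every other $G$ no weight is safe for all problems, even with two periods and Gaussian noise. The original weight $w=1$ is safe for all problems only when $G$ is affine.

Our second main result concerns the mean-variance criterion, with $r=2$. The largest weight that is safe for all problems with given diameters is $1/K_T$, where $K_T$ solves an explicit recursion and
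$$1+L\le K_T\le 1+L+\log K_T .$$
For the Gaussian confidence intervals of [BCC21], the optimal loss over all control problems is asymptotic to $4q^2\log T$. Without learning it can be of order $T$. The guarantees cover models that stay in the uncertainty sets, and they extend to the true law when those sets have simultaneous coverage.

Section 2 sets up the question. Section 3 proves the classification, and Section 4 derives the sharp mean-variance constants. Section 5 exhibits the failure of $w=1$ in two portfolio models, one of them that of [BCC21]. Section 6 lists what remains open.

## 2 The sub-game perfect value and safe weights

Fix $T\ge2$. A *problem* consists of the following data:

- Borel spaces $E_Y$, $A$, $\Theta$ of states, controls and parameters, and an initial state $y_0$;
- a Borel stochastic kernel $Q(dy'\mid t,y,a,\theta)$, and non-empty sets $\tau(t,y)\subset\Theta$ for $0\le t<T$;
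- Borel functions $F:E_Y\to\mathbb R$ and $H:E_Y\to\mathbb R^n$, and a function $G\in C^1(\mathbb R^n)$.

In the adaptive robust case the state contains an estimator and $\tau(t,y)$ is a confidence region. In the strong robust case $\tau\equiv\Theta$.

Strategies are sequences of Borel maps with $\varphi_t(y)\in A$ and $\psi_t(y)\in\tau(t,y)$. They determine the law $\mathbb Q^{\varphi,\psi}_{y,t}$ of the state process $Y$ started from $y$ at time $t$. We abbreviate $F(Y_T)$ and $H(Y_T)$ to $F$ and $H$, and we always assume:

**(A)** $F$, $H$ and $G(H)$ are integrable under every $\mathbb Q^{\varphi,\psi}_{y,t}$.

Let $J_t(y,\varphi,\psi)$ be $\mathbb EF+G(\mathbb EH)$ computed under $\mathbb Q^{\varphi,\psi}_{y,t}$. The strategy $(a;\varphi)$ uses $a$ at time $t$ and $\varphi$ afterwards, and $(\theta;\psi)$ is defined likewise.

**Definition 2.1.** A pair $(\tilde\varphi,\tilde\psi)$, with value $V_t(y):=J_t(y,\tilde\varphi,\tilde\psi)$, is *sub-game perfect* if for all $t<T$ and all $y$,
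$$V_t(y)=\inf_{\theta\in\tau(t,y)}J_t\big(y,\tilde\varphi,(\theta;\tilde\psi)\big)=\sup_{a\in A}\inf_{\theta\in\tau(t,y)}J_t\big(y,(a;\tilde\varphi),(\theta;\tilde\psi)\big).\tag{2.1}$$

This is [BCC21, Definition 3.1]. The first equality makes explicit that nature's choice is a best reply to the control actually used, as in the construction given there. Our positive results apply to every such pair that exists, and they use only this first equality.

Given such a pair, write $V_0=V_0(y_0)$. The *admissible models* form the set $\mathcal Q$ of laws $\mathbb Q^{\tilde\varphi,\psi}_{y_0,0}$, where $\psi$ ranges over all strategies of nature. Put
$$\Gamma(\xi)=\mathbb EG(\xi)-G(\mathbb E\xi),\qquad J^w(\mathbb Q)=\mathbb E[F+G(H)]-w\,\Gamma(H),$$
with expectations under $\mathbb Q$. Thus $J^1$ is the original criterion.

**Definition 2.2.** A weight $w\in(0,\infty)$ is *safe* for a problem if, for every sub-game perfect pair, $J^w(\mathbb Q)\ge V_0$ for all $\mathbb Q\in\mathcal Q$.

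**Example 2.3 (Mean-variance).** Let $n=1$, $\gamma>0$, $G(x)=\gamma x^2$ and $F=H-\gamma H^2$. Then $J^w(\mathbb Q)=\mathbb EH-w\gamma\operatorname{Var}H$. ∎

For $r\ge2$ we measure the uncertainty by
$$\delta_t(r)=\sup_{y,a}\ \sup_{\theta,\theta'\in\tau(t,y)}\left\|\frac{dQ(\cdot\mid t,y,a,\theta')}{dQ(\cdot\mid t,y,a,\theta)}-1\right\|_{L^r(Q(\cdot\mid t,y,a,\theta))},\qquad L_r=\sum_{t=1}^{T-1}\delta_t(r)^2 .$$
The norm is taken to be infinite when the density does not exist. Note that $\delta_t(2)^2$ is the $\chi^2$-diameter, and that time $0$ does not enter $L_r$.

**Example 2.4 (Gaussian problems).** Fix $\sigma,q>0$ and $\Theta=[\underline\mu,\overline\mu]$ with $\underline\mu<\overline\mu$, and let $\Pi$ be the projection onto $\Theta$. Under the parameter $\theta$, the next noise consists of $Z_{t+1}\sim N(\theta,\sigma^2)$ and an independent uniform variable $U_{t+1}$. The state is $Y=(X,\hat\mu)$, where
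$$X_{t+1}=\mathbf S(t,Y_t,a,Z_{t+1},U_{t+1}),\qquad \hat\mu_{t+1}=\Pi\Big(\frac{t\hat\mu_t+Z_{t+1}}{t+1}\Big),$$
and $\mathbf S$ is any Borel map. The regions are $\tau(0,y)=\Theta$ and
$$\tau(t,y)=\Theta\cap\big[\hat\mu-q\sigma/\sqrt t,\ \hat\mu+q\sigma/\sqrt t\,\big],\qquad t\ge1.$$
This is the learning scheme of [BCC21, Section 4, Case I].

The likelihood ratio of two noise laws allowed at time $t$ is distributed as $e^{dN-d^2/2}$, with $N$ standard normal and $0\le d\le2q/\sqrt t$. The likelihood ratio of the next state is a conditional expectation of it. Hence $\delta_t(2)^2\le e^{4q^2/t}-1$ and $\delta_t(r)=O(t^{-1/2})$. Uniformly over Gaussian problems, we get
$$L_2\le4q^2\log T+O(1),\qquad L_r=O(\log T).\tag{2.2}$$
∎

Fix a sub-game perfect pair and a model $\mathbb Q=\mathbb Q^{\tilde\varphi,\psi}_{y_0,0}$. Let $\mathbb E_t$ be conditional expectation under $\mathbb Q$ given $Y_0,\dots,Y_t$. Let $f_t$ and $g_t$ be the expectations of $F$ and $H$ under $\mathbb Q^{\tilde\varphi,\tilde\psi}_{Y_t,t}$, so that $f_T=F$ and $g_T=H$. Define
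$$b_t=\mathbb E_tg_{t+1},\qquad e_t=\mathbb E_tG(g_{t+1})-G(b_t).$$
The next lemma is the identity of [BM14, Lemma 3.2] and [BCC21, Lemma 3.3], read along $\mathbb Q$.

**Lemma 2.5.** *If $G$ is convex or concave, then $V_0\le\mathbb E[F+G(H)]-\sum_{t=0}^{T-1}\mathbb Ee_t$.*

*Proof.* Apply (A) to the strategy that follows $\psi$ before time $t$ and $\tilde\psi$ from then on. Together with Jensen's inequality and a supporting affine function of $G$, this shows that $f_t$, $g_t$, $G(g_t)$ and $G(b_t)$ are $\mathbb Q$-integrable. Taking $\theta=\psi_t(Y_t)$ in (2.1) gives
$$f_t+G(g_t)\le\mathbb E_tf_{t+1}+G(b_t)=\mathbb E_t[f_{t+1}+G(g_{t+1})]-e_t .$$
Take expectations and sum over $t$. ∎

For affine $G$ this is the classical guarantee. In general we must compare $\sum\mathbb Ee_t$ with $\Gamma(H)$. They would be equal if $g$ were a $\mathbb Q$-martingale, but $g$ is a martingale under nature's equilibrium law.

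Suppose that $L_r<\infty$. Let $\ell_{t+1}$ be a jointly measurable version of the density of the transition chosen by $\tilde\psi_t$ with respect to the one chosen by $\psi_t$, evaluated at $(Y_t,Y_{t+1})$. For $1\le t<T$,
$$\mathbb E_t\ell_{t+1}=1,\qquad \mathbb E_t|\ell_{t+1}-1|^r\le\delta_t(r)^r,\qquad g_t=\mathbb E_t[\ell_{t+1}g_{t+1}],\tag{2.3}$$
and therefore
$$g_t-b_t=\mathbb E_t[(\ell_{t+1}-1)(g_{t+1}-b_t)].\tag{2.4}$$

## 3 Criteria that admit a safe weight

Let $D(x,y)=G(x)-G(y)-\langle\nabla G(y),x-y\rangle$ be the Bregman divergence of $G$. We will use the standard identities
$$D(y+h,x)=D(y,x)+\langle\nabla G(y)-\nabla G(x),h\rangle+D(y+h,y),\tag{3.1}$$
$$\mathbb ED(\xi,m)=D(\mathbb E\xi,m)+\Gamma(\xi).\tag{3.2}$$

**Definition 3.1.** Let $\kappa\ge1$. The function $G$ is *$\kappa$-balanced* if it is convex or concave and $|D(x,y)|\le\kappa|D(y,x)|$ for all $x,y$. It is *balanced* if this holds for some $\kappa$.

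Semidefinite quadratic forms are $1$-balanced, and $\sum_i|x_i|^p$ is balanced for $1<p<\infty$ [Kin19]. The functions $e^x$, $\sqrt{1+x^2}$ and $(x^+)^2$ are not.

### 3.1 Safe weights for balanced criteria

In the next two lemmas $G$ is convex and $\kappa$-balanced. Put $p=1+1/\kappa$ and $p'=1+\kappa$, which are conjugate exponents. Fix $r>p'$ with conjugate exponent $r'$, and put $\nu=r'/p<1$. We write $\delta_t=\delta_t(r)$ and $L=L_r$, and assume that $L<\infty$. The letter $C$ denotes constants, at least $1$, that depend only on $\kappa$ and $r$.

Parts (a) and (b) of the following lemma are known consequences of quasi-symmetry; cf. [FM04].

**Lemma 3.2.** *Let $x,y,z,h\in\mathbb R^n$.*

*(a) For $s\ge1$, $\ s^pD(y+h,y)\le D(y+sh,y)\le s^{p'}D(y+h,y)$.*

*(b) $D(x,z)\le C\,(D(x,y)+D(y,z))$.*

*(c) With $\lambda=D(x,y)$ and $\rho=D(y+h,y)$,*
$$|\langle\nabla G(x)-\nabla G(y),h\rangle|\le C\big(\lambda^{1/p'}\rho^{1/p}+\lambda^{1/p}\rho^{1/p'}\big).$$

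*(d) If $h$ is random, $\zeta\in L^r$ is real and $\zeta h$ is integrable, then*
$$D(y+\mathbb E[\zeta h],y)\le C\big(\|\zeta\|_r^p+\|\zeta\|_r^{p'}\big)\big(\mathbb E[D(y+h,y)^\nu]\big)^{1/\nu}.$$

*Proof.* (a) For $f(s)=D(y+sh,y)$ we have $sf'(s)=D(y+sh,y)+D(y,y+sh)$, which lies between $pf(s)$ and $p'f(s)$. So $s^{-p}f(s)$ is nondecreasing and $s^{-p'}f(s)$ is nonincreasing on $(0,\infty)$.

(b) Let $\xi$ be uniform on $\{x,z\}$. Use (3.2) with $m=y$ and with $m=z$, and then (a):
$$D(x,y)+D(z,y)\ge2\Gamma(\xi)=D(x,z)-2D\big(\tfrac{x+z}2,z\big)\ge(1-2^{1-p})D(x,z).$$
Finally, $D(z,y)\le\kappa D(y,z)$.

(c) By (3.1) and (b), the left side is at most $C(\lambda+\rho)$. Replacing $h$ by $sh$ and using (a), we bound it by $C(\lambda+\max(s^p,s^{p'})\rho)/s$ for every $s>0$. Choose $s$ with $\max(s^p,s^{p'})=\lambda/\rho$. If $\lambda=0$ or $\rho=0$, let $s$ tend to $0$ or $\infty$, respectively.

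(d) Put $x=y+\mathbb E[\zeta h]$, $\lambda=D(x,y)$, $\rho=D(y+h,y)$ and $M=(\mathbb E\rho^\nu)^{1/\nu}$. Then $\|\rho^{1/p}\|_{r'}=M^{1/p}$ and $\|\rho^{1/p'}\|_{r'}\le M^{1/p'}$. By (c) and Hölder's inequality,
$$\lambda\le\langle\nabla G(x)-\nabla G(y),\mathbb E[\zeta h]\rangle\le C\|\zeta\|_r\big(\lambda^{1/p'}M^{1/p}+\lambda^{1/p}M^{1/p'}\big).$$
One of the two terms on the right is at least $\lambda/2$. Solving for $\lambda$ gives the claim. ∎

By (3.2), $e_t=\mathbb E_tD(g_{t+1},b_t)\le\mathbb E_tD(g_{t+1},m)$ for every $m$. Apply (d) conditionally to (2.4) and to (2.3), and use (b) for the middle line. For $1\le t<T$ we obtain
$$D(g_t,b_t)\le C(\delta_t^p+\delta_t^{p'})\,e_t,\tag{3.3}$$
$$\mathbb E_tD(g_{t+1},g_t)\le C(1+\delta_t)^{p'}e_t,\tag{3.4}$$
$$D(g_t,m)+e_t\le C(1+\delta_t)^{p'}\,\mathbb E_tD(g_{t+1},m).\tag{3.5}$$
Using these bounds at every step would give constants that depend on $T$. The next lemma treats arbitrarily many steps at once when their total uncertainty is small.

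**Lemma 3.3.** *There is $\varepsilon\in(0,1)$, depending only on $\kappa$ and $r$, with the following property. Let $1\le u<v\le T$ and $\sum_{t=u}^{v-1}\delta_t^2\le\varepsilon$. Let $m$ be either a constant or $g_u$. Put $N_t=D(g_t,m)$ and $\Sigma=\sum_{t=u}^{v-1}\mathbb Ee_t$. Then*
$$|\mathbb EN_v-\mathbb EN_u-\Sigma|\le\tfrac12(\mathbb EN_v+\Sigma).$$

*Proof.* Sums without limits run over $u\le t<v$. The variables $N_t$ are integrable; for $m=g_u$ this follows from (3.4) and Lemma 3.2(b). Put
$$\lambda_t=D(b_t,m),\qquad\rho_{t+1}=D(g_{t+1},b_t),\qquad\zeta_{t+1}=\ell_{t+1}-1,$$
$$\xi_{t+1}=\langle\nabla G(b_t)-\nabla G(m),g_{t+1}-b_t\rangle .$$
By (3.1) and (2.4),
$$N_{t+1}=\lambda_t+\xi_{t+1}+\rho_{t+1},\qquad N_t=\lambda_t+\mathbb E_t[\zeta_{t+1}\xi_{t+1}]+D(g_t,b_t).\tag{3.6}$$
Since $\lambda_t\le\mathbb E_tN_{t+1}$ and $\mathbb E_t\rho_{t+1}=e_t$, the $\xi_{t+1}$ are integrable martingale differences. Define the finite numbers
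$$B=\mathbb EN_v+\Sigma,\qquad\Delta=\sum\mathbb E|N_t-\lambda_t| .$$
The first identity in (3.6) gives $|\mathbb EN_v-\mathbb EN_u-\Sigma|\le\Delta$. It remains to show that $\Delta\le B/2$.

*Step 1: a maximal inequality.* For $z\ge-1$ we have $(1+z)^r\le1+rz+C(z^2+|z|^r)$, so $\mathbb E_t\ell_{t+1}^r\le1+C\delta_t^2$. Hence $\Lambda=\ell_{t+1}\cdots\ell_v$ satisfies $\mathbb E_t\Lambda^r\le C$. Since $g_t=m+\mathbb E_t[\Lambda(g_v-m)]$, Lemma 3.2(d) gives $N_t\le C(\mathbb E_tN_v^\nu)^{1/\nu}$. Doob's inequality in $L^{1/\nu}$ yields
$$\mathbb E\max_{u\le t\le v}N_t\le CB,\qquad\text{and so}\qquad\mathbb E\lambda_t\le CB.\tag{3.7}$$

*Step 2: the square function.* Let $S_t=(\sum_{s=u+1}^t\xi_s^2)^{1/2}$. Davis's inequality [Dav70] bounds the expected square function of a martingale by a universal multiple of its expected maximal absolute value. We have
$$\sum_{s=u}^{t-1}\xi_{s+1}=N_t-N_u+\sum_{s=u}^{t-1}(N_s-\lambda_s-\rho_{s+1}).$$
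Together with (3.7), this gives $\mathbb ES_v\le C(B+\Delta)$.

*Step 3: small values of $\zeta$.* Write $\zeta=\zeta'+\zeta''$ with $\zeta'=\zeta1_{\{|\zeta|\le\sqrt\varepsilon\}}$. We follow the usual proof of Fefferman's inequality [Gar73]. For $u<s\le v$ we have $\mathbb E_s\sum_{t=s}^v(\zeta_t')^2\le2\varepsilon$. Summation by parts then gives $\mathbb E\sum S_{t+1}(\zeta'_{t+1})^2\le2\varepsilon\,\mathbb ES_v$. Also $\sum\xi_{t+1}^2/S_{t+1}\le2S_v$, with $0/0=0$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sum|\zeta'_{t+1}\xi_{t+1}|\le2\sqrt\varepsilon\,\mathbb ES_v\le C\sqrt\varepsilon\,(B+\Delta).$$

*Step 4: large values of $\zeta$.* Lemma 3.2(c) implies $|\xi_{t+1}|\le C(\lambda_t+\lambda_t^{1/p'}\rho_{t+1}^{1/p})$, as one sees by separating the cases $\rho_{t+1}\le\lambda_t$ and $\rho_{t+1}>\lambda_t$. Moreover, $\mathbb E_t|\zeta''_{t+1}|\le\delta_t^2/\sqrt\varepsilon$ and $\mathbb E_t|\zeta''_{t+1}|^{p'}\le\delta_t^{p'}\le\delta_t^2$. By Hölder's inequality and (3.7),
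$$\mathbb E\sum|\zeta''_{t+1}\xi_{t+1}|\le\frac C{\sqrt\varepsilon}\sum\delta_t^2\,\mathbb E\lambda_t+C\Big(\sum\delta_t^2\,\mathbb E\lambda_t\Big)^{1/p'}\Sigma^{1/p}\le C\varepsilon^{1/p'}B .$$

Finally, (3.3) gives $\sum\mathbb ED(g_t,b_t)\le C\sqrt\varepsilon\,B$. The second identity in (3.6) now shows that $\Delta\le C\varepsilon^{1/p'}(B+\Delta)$. Choose $\varepsilon$ with $C\varepsilon^{1/p'}\le1/3$. ∎

**Theorem 3.4.** *Let $G$ be $\kappa$-balanced and $r>1+\kappa$. There are constants $C$ and $\beta$, depending only on $\kappa$ and $r$, such that for every problem with $L_r<\infty$ the weight*
$$w=\begin{cases}C^{-1}(1+L_r)^{-\beta}&\text{if $G$ is convex},\\ e^{C(1+L_r)}&\text{if $G$ is concave}\end{cases}$$
*is safe.*

*Proof.* By Lemma 2.5, it suffices to deduce from (2.3) that for convex $G$,
$$e^{-C(1+L)}\sum_{t=0}^{T-1}\mathbb Ee_t\ \le\ \Gamma(g_T)\ \le\ C(1+L)^\beta\sum_{t=0}^{T-1}\mathbb Ee_t .\tag{3.8}$$
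The concave case then follows by applying the left inequality to $-G$.

Choose $1=u_0<\dots<u_k=T$ as follows. If $\delta_{u_i}^2>\varepsilon$, put $u_{i+1}=u_i+1$. Otherwise let $[u_i,u_{i+1})$ be the longest block on which the $\delta_t^2$ sum to at most $\varepsilon$. Any two consecutive blocks carry more than $\varepsilon$, so $k\le1+2L/\varepsilon$. Let $\Sigma_i$ and $L^{(i)}$ be the sums of $\mathbb Ee_t$ and of $\delta_t^2$ over block $i$.

For the right inequality, use (3.4) on blocks of the first kind and Lemma 3.3 with $m=g_{u_i}$ on the others. In both cases
$$\mathbb ED(g_{u_{i+1}},g_{u_i})\le C(1+L)^{p'/2}\,\Sigma_i .$$
Also $\mathbb ED(g_1,b_0)=e_0$. Repeated bisection in Lemma 3.2(b) gives
$$D(x_j,x_0)\le C^{\lceil\log_2j\rceil}\sum_{i<j}D(x_{i+1},x_i).$$
Apply this to the chain $b_0,g_{u_0},\dots,g_{u_k}$, and note that $\Gamma(g_T)\le\mathbb ED(g_T,b_0)$ by (3.2).

For the left inequality take $m=\mathbb Eg_T$. By (3.5) or Lemma 3.3,
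$$\mathbb ED(g_{u_i},m)+\Sigma_i\le e^{C(1+L^{(i)})}\,\mathbb ED(g_{u_{i+1}},m).$$
Starting from $e_0\le\mathbb ED(g_1,m)$, induction over the blocks gives
$$e_0+\sum_i\Sigma_i\le e^{C(k+L)}\,\mathbb ED(g_T,m)=e^{C(k+L)}\,\Gamma(g_T).$$
This proves (3.8). ∎

By (2.2), in Gaussian problems the loss is at most a power of $\log T$ for convex balanced $G$, and at most a power of $T$ for concave balanced $G$.

### 3.2 Necessity of balance

**Theorem 3.5.** *Fix $G\in C^1(\mathbb R^n)$ and any $\Theta,\sigma,q$ as in Example 2.4. Suppose that $w\in(0,\infty)$ is safe for all Gaussian problems with this $G$, horizon $T=2$, a single control, and bounded $F$ and $H$. Then $G$ is balanced. It is convex if $w<1$, concave if $w>1$, and affine if $w=1$.*

*Proof.* Take $m,x_0,x_1\in\mathbb R^n$ and $\eta,z_1,z_2\in\mathbb R$ with $z_1>\overline\mu$. Put $x_s=x_0+s(x_1-x_0)$ and $\eta^\circ=\eta-\langle\nabla G(m),x_1-x_0\rangle$. Let the state record $I=1_{\{Z_1>z_1\}}$ and $j=1_{\{Z_2>z_2\}}$, and set
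$$H=m+I(x_j-m),\qquad F=\eta^\circ Ij .$$
At both dates nature minimizes a continuous function over a compact interval that depends continuously on $\hat\mu$. So a sub-game perfect pair exists.

On $\{I=1\}$ we have $\hat\mu_1=\overline\mu$, so the region at time $1$ is a fixed nondegenerate interval. As $\theta$ ranges over it, $s=\mathbb P_\theta(Z_2>z_2)$ ranges over an interval $[s_-,s_+]\subset(0,1)$. Moreover, $s_+/s_-\to\infty$ as $z_2\to\infty$. Nature selects a minimizer $\tilde s$ of
$$\phi(s)=\eta s+D(x_s,m),\qquad s\in[s_-,s_+].$$

Let $\pi>0$ be the probability of $\{I=1\}$ under $\tilde\psi_0$. Let $\mathbb Q_s\in\mathcal Q$ use $\tilde\psi_0$ at time $0$ and, on $\{I=1\}$, the parameter corresponding to $s$. Then
$$J^1(\mathbb Q_s)=\pi\eta^\circ s+G(m+\pi(x_s-m)),\qquad V_0=J^1(\mathbb Q_{\tilde s}).$$
By (3.2), under $\mathbb Q_s$,
$$\Gamma(H)=\pi\big[sD(x_1,m)+(1-s)D(x_0,m)\big]-D(m+\pi(x_s-m),m).$$
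Recall that $J^w=J^1+(1-w)\Gamma(H)$. Divide $J^w(\mathbb Q_s)-V_0\ge0$ by $\pi$ and let $z_1\to\infty$, so that $\pi\to0$. For all $s\in[s_-,s_+]$ we get
$$\eta(s-\tilde s)+(1-w)\big[sD(x_1,m)+(1-s)D(x_0,m)\big]\ge0 .\tag{3.9}$$

Let $w=1$, and suppose that $v=\nabla G(x_0)-\nabla G(m)\ne0$ for some $x_0,m$. Take $x_1=x_0+cv$ and $\eta=-c|v|^2/2$. For small $c>0$ we have $\phi'>0$, so $\tilde s=s_-$. Then (3.9) fails at $s=s_+$. Hence $G$ is affine.

Let $w\ne1$. Taking $x_0=x_1$ and $\eta=0$ gives $(1-w)D\ge0$, which is the asserted convexity or concavity. Suppose that $G$ is not balanced. Fix $z_2$ with $s_+/s_->\max(2/w,2w)$, and fix $0<\epsilon<s_-\min(w,1)/2$. There are $m$ and $x_1$ with $|D(m,x_1)|<\epsilon|D(x_1,m)|$. Take $x_0=m$, and put
$$d=|D(x_1,m)|+|D(m,x_1)|,\qquad f(s)=|D(x_s,m)|/d .$$
The function $f$ is convex, with $f(0)=0$, $f'(1)=1$ and $1-\epsilon\le f(1)\le1$. Its tangent at $1$ gives $f(s)\ge s-\epsilon$. Thus, on $[s_-,s_+]$,
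$$f'(s)\ge f(s)/s>1-\min(w,1)/2 .$$

If $w<1$, take $\eta=-(1-w/2)d$. Then $\phi$ is increasing and $\tilde s=s_-$. At $s=s_+$, (3.9) implies $(1-w/2)(s_+-s_-)\le(1-w)s_+$, so $s_+/s_-\le2/w$.

If $w>1$, take $\eta=d/2$. Then $\phi$ is decreasing and $\tilde s=s_+$. At $s=s_-$, (3.9) implies $(s_+-s_-)/2\le(w-1)s_-$, so $s_+/s_-\le2w$.

Both conclusions contradict the choice of $z_2$. ∎

## 4 Sharp constants for the mean-variance criterion

In this section the criterion is that of Example 2.3, and $\delta_t=\delta_t(2)$ is finite for $1\le t<T$. We write $\mathbb P^*$ for the law of $Y$ under $\tilde\varphi$ and a constant true parameter $\theta^*$. Put $K_1=1$, and let $K_{t+1}$ be the larger root of
$$(K-K_t)(K-1)=\delta_t^2K .\tag{4.1}$$

**Theorem 4.1.** *(i) The weight $1/K_T$ is safe. That is, for every sub-game perfect pair and every $\mathbb Q\in\mathcal Q$,*
$$\mathbb E_{\mathbb Q}H-\frac\gamma{K_T}\operatorname{Var}_{\mathbb Q}H\ \ge\ V_0 .$$
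*Moreover, $1+L_2\le K_T\le1+L_2+\log K_T$.*

*(ii) Let $\gamma,\delta_1,\dots,\delta_{T-1}$ be any positive numbers, and let $w>1/K_T$. There is a problem with these diameters, a single control, and regions of at most two points that all contain $\theta^*$, in which $J^w(\mathbb P^*)<V_0$.*

*Proof.* (i) Let $a_t,s_t,B_t\ge0$ be given by
$$a_t^2=\operatorname{Var}g_t,\qquad s_t^2=\mathbb E(g_{t+1}-b_t)^2,\qquad B_t^2=\sum_{u<t}s_u^2 .$$
Then $\mathbb Ee_t=\gamma s_t^2$ and $a_1=B_1$. By (2.4), $\|b_t-g_t\|_2\le\delta_ts_t$. Hence
$$a_{t+1}^2=\operatorname{Var}b_t+s_t^2\le(a_t+\delta_ts_t)^2+s_t^2 .\tag{4.2}$$
If $a_t^2\le K_tB_t^2$, the right side is at most the quadratic form of
$$M_t=\begin{pmatrix}K_t&\delta_t\sqrt{K_t}\\ \delta_t\sqrt{K_t}&1+\delta_t^2\end{pmatrix}$$
at the vector $(B_t,s_t)$. The characteristic equation of $M_t$ is (4.1), so $a_{t+1}^2\le K_{t+1}B_{t+1}^2$. By induction $\gamma\operatorname{Var}H\le K_T\sum\mathbb Ee_t$, and Lemma 2.5 applies.

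We have $K_{t+1}\ge K_t\ge1$ and $(K_{t+1}-K_t)(1-1/K_{t+1})=\delta_t^2$. So the increment of $K_t$ is at least $\delta_t^2$. By convexity, the increment of $K_t-\log K_t$ is at most $\delta_t^2$. Summing gives both bounds on $K_T$.

(ii) Put $s_0=1$. Successively choose $s_t>0$ so that $(B_t,s_t)$ is a leading eigenvector of the positive matrix $M_t$, and put $a_t=\sqrt{K_t}B_t$. Then $a_{t+1}^2=(a_t+\delta_ts_t)^2+s_t^2$. Let $u_t=s_t/a_t$.

Under $\theta^*$ let the noise be uniform on $[0,1]$. For numbers $\beta_t>\delta_t$ chosen below, let $\xi_t$ be a function on $[0,1]$ with values $\beta_t$ and $-1/\beta_t$ and with mean $0$. Its variance is then $1$. Let $\theta_t$ be the noise law with the positive density $1+\delta_t\xi_t$. Under $\theta_t$, the variable $\xi_t$ has mean $\delta_t$ and variance
$$\nu_t=(\beta_t-\delta_t)(\delta_t+1/\beta_t).$$
By the choice of $\beta_t$ we can make $\nu_t$ any positive number.

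Set $\tau(0,\cdot)=\{\theta^*\}$ and $\tau(t,\cdot)=\{\theta^*,\theta_t\}$ for $t\ge1$. Let $X_1=\pm R$ with equal probabilities, and let
$$X_{t+1}=X_t\big(1+u_t(\delta_t-\xi_t(Z_{t+1}))\big),\qquad H=X_T .$$
A sub-game perfect pair exists by backward induction, because the regions are finite.

Suppose that $X_t=x$ and that nature uses $\theta_t,\theta_{t+1},\dots$. Then $H$ has mean $x$ and variance $v_tx^2$, where
$$v_T=0,\qquad1+v_t=(1+v_{t+1})(1+u_t^2\nu_t).$$
If nature deviates to $\theta^*$ at time $t$ only, the mean is $x(1+u_t\delta_t)$ and the variance is $v_t^*x^2$, where
$$v_t^*=v_{t+1}\big((1+u_t\delta_t)^2+u_t^2\big)+u_t^2 .$$
Fix $\epsilon>0$ and choose $\nu_{T-1},\dots,\nu_1$ in turn so that $v_t=v_t^*+\epsilon$. The choice $\nu_t=1$ would give $v_t\le v_t^*$, so $\nu_t>1$. For $x\neq0$, the two $\chi^2$-divergences between the transitions at time $t$ are $\delta_t^2$ and $\delta_t^2/\nu_t$. The diameter is therefore $\delta_t$, as required.

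The deviation changes the criterion by $u_t\delta_tx+\gamma\epsilon x^2$. There are finitely many reachable states, each a fixed multiple of $R$. For large $R$ this change is positive at every nonzero reachable state, and at $x=0$ nature's choice is irrelevant. So every sub-game perfect nature generates the same law as $\theta_1,\dots,\theta_{T-1}$, and $V_0=-\gamma R^2(1+v_1)$.

Since $v_ta_t^2=v_{t+1}a_{t+1}^2+s_t^2+\epsilon a_t^2$ and $a_1=1$, we get
$$V_0=-\gamma R^2\Big(B_T^2+\epsilon\sum_{t=1}^{T-1}a_t^2\Big).$$
Under $\mathbb P^*$, the variable $H$ is symmetric and has variance $R^2a_T^2$. Thus $J^w(\mathbb P^*)=-w\gamma R^2K_TB_T^2$, which is less than $V_0$ for small $\epsilon$. ∎

**Remark 4.2.** The number $K_T$ does not depend on $\gamma$. To obtain a guarantee at risk aversion $\gamma$, one may therefore solve the Bellman equations of [BCC21] at risk aversion $\gamma K_T$. The resulting value is also a lower bound for the robust pre-commitment value at $\gamma$.

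In the strong robust case $\mathbb P^*\in\mathcal Q$. For data-driven regions, the guarantee passes to $\mathbb P^*$ through simultaneous coverage.

**Corollary 4.3.** *Suppose that the sets $\{y:\theta^*\in\tau(t,y)\}$ are Borel and that $\mathbb P^*(\theta^*\in\tau(t,Y_t)\text{ for all }t<T)\ge1-\alpha$. Then for $x>0$,*
$$\mathbb P^*(H\le V_0-x)\le\alpha+\frac{K_T}{K_T+4\gamma x}.$$

*Proof.* Let $\psi_t$ equal $\theta^*$ where this is allowed and $\tilde\psi_t$ elsewhere. The resulting $\mathbb Q\in\mathcal Q$ agrees with $\mathbb P^*$ on the coverage event. Put $v=\operatorname{Var}_{\mathbb Q}H$. Theorem 4.1 and Cantelli's inequality give
$$\mathbb Q(H\le V_0-x)\le\frac v{v+(x+\gamma v/K_T)^2}\le\frac1{1+4\gamma x/K_T}.\qquad∎$$

The extremal problems in Theorem 4.1 use specially chosen noise. We next show that the bound is also asymptotically exact for ordinary Gaussian confidence intervals.

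**Theorem 4.4.** *Fix $\Theta,\sigma,q$ as in Example 2.4, and fix $\gamma>0$.*

*(i) Let $K_T^*$ be the infimum of those $K$ for which $1/K$ is safe for all Gaussian mean-variance problems with horizon $T$. Then $K_T^*\sim4q^2\log T$ as $T\to\infty$.*

*(ii) Let $\theta^*$ be an interior point of $\Theta$, and let $c>1$. For all large $T$ there is a Gaussian mean-variance problem in which $J^w(\mathbb P^*)<V_0$ for $w=c/(q^2\log T)$.*

*Proof.* The upper bound in (i) follows from Theorem 4.1 and (2.2). Both lower bounds come from one problem with a single control.

Let $\Theta'$ be a nondegenerate closed subinterval of $\Theta$ at distance $2d>0$ from its endpoints. For (ii), choose it with $\theta^*$ in its interior. Fix $\epsilon\in(0,1)$ and a large $t_0$, independent of $T$. Put $\underline\tau_t=\min\tau(t,Y_t)$ and
$$I=1_{\{\hat\mu_{t_0}\in\Theta',\ U_{t_0}\le\epsilon\}},\qquad H=RI\sum_{t=t_0}^{T-1}\frac{Z_{t+1}-\underline\tau_t}{\sigma\sqrt t},\qquad h=\sum_{t=t_0}^{T-1}\frac1t ,$$
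where $R>0$. The state records $I$ and the running sum.

Let $t\ge t_0$ and $I=1$, and suppose that nature uses the lower endpoint at all later dates. Then the conditional variance of $H$ does not depend on the present parameter, while its mean is strictly increasing in it. By backward induction, nature always uses the lower endpoint.

Before time $t_0$ the criterion is therefore $-\gamma R^2h$ times the probability of $\{I=1\}$, and nature maximizes this probability by ordinary dynamic programming. Each one-step objective is a Gaussian convolution of a bounded function, hence continuous in $(\hat\mu,\theta)$. So Borel maximizers exist. We obtain a sub-game perfect pair, independent of $R$, with
$$V_0=-\gamma R^2h\pi,\qquad0<\pi\le\epsilon .$$

Consider a law under which $\{I=1\}$ has probability $\pi'\in[(1-\epsilon)\pi,\epsilon]$ and $\mathbb E[H\mid I=1]\ge kRh$ for some $k>0$. Then $\operatorname{Var}H\ge\pi'(1-\pi')k^2R^2h^2$, while $\mathbb EH$ is linear in $R$. Thus $J^w<V_0$ for large $R$ whenever
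$$w(1-\epsilon)^2k^2h>1 .\tag{4.3}$$

(i) Let $\mathbb Q$ follow $\tilde\psi$ before $t_0$ and the upper endpoint afterwards, so that $\pi'=\pi$. As long as the projection is not used, $\hat\mu_{t+1}-\hat\mu_t$ is the sum of a drift of size at most $q\sigma t^{-3/2}$ and a martingale difference with variance $\sigma^2/(t+1)^2$. Take $t_0$ large. By Kolmogorov's inequality, given $I=1$, the estimator stays within $d$ of $\Theta'$ up to time $T$ with probability at least $1-\epsilon$. We may also assume that $q\sigma/\sqrt{t_0}\le d$. On that event every region from time $t_0$ on has length $2q\sigma/\sqrt t$. So we may take $k=2q(1-\epsilon)$ in (4.3). Since $h\sim\log T$ and $\epsilon$ is arbitrary, (i) follows.

(ii) Under $\mathbb P^*$ put $d_t=t(\hat\mu_t-\theta^*)$. Then $|d_{t+1}|\le|d_t+Z_{t+1}-\theta^*|$, and induction gives $\mathbb Ed_t^2\le\sigma^2t$ and $\mathbb Ed_t^4\le3\sigma^4t^2$. Hence $\hat\mu_t\to\theta^*$ almost surely. In particular, $\pi'\in[(1-\epsilon)\epsilon,\epsilon]$ for large $t_0$.

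It also follows that the projection is used only finitely often, so $d_t-\sum_{s\le t}(Z_s-\theta^*)$ is eventually constant. The variables $\sqrt t(\theta^*-\underline\tau_t)/\sigma$ are bounded in $L^2$ and eventually equal $q-d_t/(\sigma\sqrt t)$. Given $I=1$, they converge in law to $N(q,1)$, and so their conditional means tend to $q$. For large $T$ we may take $k=q(1-\epsilon)$ in (4.3). Choosing $\epsilon$ with $c(1-\epsilon)^4>1$ completes the proof. ∎

## 5 Two portfolio selection problems

The extremal problems above have a single control. The original weight $w=1$ also fails in standard portfolio problems, where the investor optimizes and may stay out of the market.

**Example 5.1 (Strong robust investment).** Let $X_{t+1}=X_t+aZ_{t+1}$ and $H=X_T$, with $Z_{t+1}\sim N(\theta,\sigma^2)$. The amount $a$ lies in a finite subset of $[0,\infty)$, and $\tau\equiv[\mu-d,\mu+d]$ with $d>0$. Suppose that $a^*$ maximizes $a(\mu-d)-\gamma\sigma^2a^2$ and that the maximum $v$ is positive. Backward induction shows that the constant pair $(a^*,\mu-d)$ is sub-game perfect, with $V_0=X_0+vT$.

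Put $N_t=(X_t-X_0)/a^*-t\mu$, and let nature use $\mu+d\operatorname{sign}N_t$, where $\operatorname{sign}0=0$. Then $N_t$ is symmetric, and $\mathbb E|N_{t+1}|\ge\mathbb E|N_t|+d$ for $t\ge1$. Hence
$$J^w(\mathbb Q)\le X_0+a^*\mu T-w\gamma(a^*d)^2(T-1)^2 .$$
As $T\to\infty$, the sub-game perfect value tends to $+\infty$, while the worst-case mean-variance performance of the same control tends to $-\infty$. A safe weight must be $O(1/T)$. Theorem 4.1 supplies one of this order, since $\delta_t^2\le e^{4d^2/\sigma^2}-1$. ∎

**Example 5.2 (Failure under a constant parameter).** Consider the model of [BCC21, Section 4, Case I] with zero interest rate:
$$W_{t+1}=W_t\big(1+a(e^{Z_{t+1}}-1)\big),\qquad H=W_T .$$
Take $T=2$, $W_0=1$, $A=\{0,1\}$, and
$$\Theta=[\log3,\ \log3+q\sigma],\qquad\gamma=\frac1{27(e^{\sigma^2}-1)},$$
and let $\sigma\to0$. Both confidence regions equal $\Theta$. The one-step objectives are continuous in $\theta$, so a sub-game perfect pair exists. The mean gross return $M=e^{\theta+\sigma^2/2}$ ranges over $[M_-,M_+]$, where $M_\pm\to3$ and $M_+-M_-\sim3q\sigma$.

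At time $1$, investing wealth $x$ gives the criterion $xM-(xM)^2/27$. For $x\in[1,4]$ and small $\sigma$, this is increasing in $M$ and exceeds $x$. So the investor buys the stock and nature selects $M_-$. In particular, staying out at time $0$ is worth $8/3+o(1)$.

If the investor buys at time $0$, then $W_1\in[1,4]$ outside an event of probability $O(e^{-k/\sigma^2})$ for some $k>0$. The fourth moments of $W_2$ are uniformly bounded. Hence, up to a uniform error $o(\sigma)$, the criterion is that of holding the stock for both periods, namely
$$\Phi(m)=m-(e^{\sigma^2}+1)m^2/27 ,$$
where $m$ is the product of the two mean returns. For $m=9+o(1)$ we have $\Phi(m)=3+o(1)$ and $\Phi'(m)=-1/3+o(1)$. So the investor buys at time $0$, and $V_0=\Phi(M_+M_-)+o(\sigma)$. For the true parameter $\theta^*=\max\Theta$,
$$J^1(\mathbb P^*)=\Phi(M_+^2)+o(\sigma)=V_0-3q\sigma+o(\sigma).$$
For small $\sigma$ the true performance is below the robust value, although $\theta^*$ belongs to every confidence region. ∎

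## 6 Concluding remarks and open problems

For a non-affine $G\in C^1(\mathbb R^n)$, the robust sub-game perfect value is a general guarantee only after the Jensen gap is reweighted, and such a reweighting exists exactly when $G$ is balanced. For the mean-variance criterion, the recursion (4.1) gives the exact loss.

Several questions remain. We have not determined the best exponent $\beta$ in Theorem 3.4, or whether exponential growth is needed in the concave case. Theorem 4.4 is sharp over all Gaussian problems, and we do not know whether the order $\log T$ is attained in the log-normal portfolio model itself. Finally, our proofs use that $G$ is defined on all of $\mathbb R^n$, so criteria such as mean minus standard deviation are not covered.
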